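# On the Limits of Off-Policy Policy Optimization When Only the Optimal Policy Is Covered

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Jiang (2022) showed that off-policy policy optimization with linear density-ratio correction reaches an $\epsilon$-stationary point, up to bias, with $O(\epsilon^{-3})$ gradients, provided that the data cover every policy. They asked what rate is possible when only the optimal policy is covered. We answer this question for all algorithms. With $n$ transitions and $k$ policy parameters, the number of gradient queries needed is $\Theta(1/(\epsilon\log n))^{k/2}$, up to a factor $O(\epsilon^{-2})$. Hence the best gradient norm reachable with subexponentially many queries is of order $1/\log n$. Concavity of the return does not remove the obstruction. For concave returns we identify a critical warm-start radius, of order $\sqrt{1-\gamma}$ up to logarithms. At constant radius, either the sample size is exponential in the horizon or the number of queries is exponential in $k$.

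## 1 INTRODUCTION

Density-ratio correction allows policy-gradient methods to run on a fixed dataset without the exponential variance of trajectory weights (Liu et al., 2018). Huang and Jiang (2022) analyzed this approach for a smooth policy class $\{\pi_\theta:\theta\in\mathbb R^k\}$, with linear models for the density ratio and the value function. Their algorithm P-SREDA uses $O(\epsilon^{-3})$ stochastic gradients, independently of $k$, and guarantees

$$\mathbb E\|\nabla J(\hat\theta)\|\le \epsilon+\epsilon_{reg}+\epsilon_{func}+\epsilon_{data}.$$

Here $J$ is the expected return. The last three terms are the biases due to regularization, misspecification and finite data.

Their analysis requires every policy in the class to have a bounded density ratio and an invertible temporal-difference (TD) matrix. They leave open whether a rate can be derived when these conditions hold only for the optimal policy. There is reason to hope so, since pessimistic methods make one covered policy statistically sufficient in many settings.

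We determine the resulting trade-off between the number of transitions $n$ and the number $T$ of queries to the policy class. We have three contributions.

**The Optimal Rate.** Any algorithm that finds an $\epsilon$-stationary point needs $T\ge\Omega(1/(\epsilon\log n))^{k/2}$ (Theorem 3.2). This is the cost of *global* maximization of a smooth function to accuracy $\epsilon\log n$. The bound holds with two actions, three features, exactly linear value functions, and data collected by the initial policy. When the policy class is given by an explicit formula, the problem is NP-hard (Corollary 3.3).

**Concave Returns and the Horizon.** The barrier remains when $J$ is concave, so that exact gradient ascent converges to the optimum (Theorem 3.4). For an optimum within unit distance, an algorithm needs either $e^{\Omega(1/(1-\gamma))}$ transitions or $e^{\Omega(k)}$ queries. The curse of horizon therefore returns as a computational barrier.

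**A Matching Algorithm.** We show that the Bellman operators of policies near the covered one contract in $L^p$ for suitable $p$. TD equations with polynomial test functions then identify the policy gradient. A multistart method built on these equations matches both lower bounds, up to factors stated in Section 4.2.

### 1.1 Related works

Xie et al. (2021) and Zhu et al. (2023) compete with any covered policy by combining a pessimistic critic with state-wise mirror descent. Their output lies outside the prescribed parametric class, so our lower bounds do not contradict their results.

The closest negative result is due to Li, Zhang and Jiang (2026). They show that a family of *local updates* suffers constant regret on log-linear contextual bandits. They also note that reweighting escapes their construction, but usually at the price of all-policy coverage. Our policy classes are less structured than theirs. In exchange, our bounds apply to every algorithm, cover stationarity and concave returns, and come with upper bounds.

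Our proofs borrow several ideas. Hiding a small bump is the classical argument of Nemirovski and Yudin (1983). Linear values that cannot be identified off-policy appear in Wang et al. (2021) and Amortila et al. (2020). The $\sqrt\gamma$-contraction in $L^2$ of a policy's own occupancy is known (Hallak et al., 2016; van der Laan and Kallus, 2026). Confidence sets defined by test functions come from Jiang and Huang (2020) and Zanette and Wainwright (2022). Differentiated Bellman equations are used by Kallus and Uehara (2020) and Xu et al. (2021).

Table 1 in the Appendix compares the guarantees.

## 2 PRELIMINARY

### 2.1 Markov Decision Process

The MDP has finite state and action spaces, rewards in $[0,1]$, a known initial distribution $\nu_0$, and discount $\gamma\in[1/2,1)$. We write $h=1/(1-\gamma)$ for the horizon.

For the policy $\pi_\theta$, let $Q^\theta$ be its value function, $P^\theta$ its state-action transition operator, and $J(\theta)=\mathbb E_{\nu_0,\pi_\theta}Q^\theta$. Let $d^\theta$ be its normalized discounted occupancy, and $d^\theta_\mu$ the occupancy started from a state-action distribution $\mu$.

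The data are $n$ independent transitions $(s,a,r,s')$ with $(s,a)$ drawn from an unknown $\mu$. Two feature maps $\phi_w,\phi_Q$ of norm at most one are known. Define

$$K_w=\mathbb E_\mu[\phi_w\phi_w^\top],\quad K_Q=\mathbb E_\mu[\phi_Q\phi_Q^\top],\quad M_\theta=\mathbb E_\mu[\phi_w(\phi_Q-\gamma P^\theta\phi_Q)^\top].$$

A **query** at $\theta$ returns $\pi_\theta(a|s)$ and its first two derivatives for all $(s,a)$. One query thus supports any number of stochastic gradients and critic updates at $\theta$. An algorithm may be randomized and adaptive, and computation between queries is free.

We write $B(x,R)$ for a closed Euclidean ball. The letter $c$ denotes a small absolute constant, and $c_1,c_2$ denote large ones.

### 2.2 Assumptions

**Assumption A (Smoothness).** Each $\log\pi_\theta(a|s)$ is $C^2$, with gradient norm at most $1$ and Hessian norm at most $H$, where $H\ge1$. The return has a maximizer $\theta^*\in B(0,D)$.

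The gradient bound is a normalization of $\theta$. Throughout, "optimal" means optimal in the policy class, and a star denotes evaluation at $\theta^*$.

The next two conditions are the population versions of Assumptions B and C of Huang and Jiang, imposed only at $\theta^*$.

**Assumption B (Invertibility).** $K_w,K_Q\succeq vI$ and $\sigma_{\min}(M_{\theta^*})\ge v$, where $v>0$.

**Assumption C (Coverage).** $d^*\le C\mu$ and $d^*_\mu\le C\mu$.

**Assumption R (Realizability).** For every $\theta$, $Q^\theta=\phi_Q^\top\xi_\theta$ for some $\xi_\theta$. Moreover $d^*=(\phi_w^\top\zeta^*)\mu$ for some $\zeta^*$.

An *instance* is a problem satisfying these four assumptions. The algorithm knows $\gamma,H,D,v,C$.

### 2.3 Useful Properties

**Property 2.1.** (a) $J$ is $L$-smooth with $L=6Hh^3$. Both $\xi_\theta$ and its Jacobian $\Xi_\theta$ have operator norm at most $B_0=h^2/\sqrt v$.

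(b) If $d^\theta=(\phi_w^\top\zeta)\mu$, then $\|\zeta\|\le1/v$, and hence $d^\theta\le\mu/v$.

Part (b) explains why Assumption R concerns only one density ratio. Realizing all of them would restore all-policy concentrability.

Our results are expressed through $\omega(R)=\log\cosh R\asymp\min\{R^2,R\}$ and the radius $R_n>0$ defined by

$$h\,\omega(R_n)=\log(8n),\qquad\text{so that}\qquad R_n\asymp\sqrt{\frac{\log 8n}{h}}+\frac{\log 8n}{h}.$$

Informally, $R_n$ is how far from a covered policy $n$ transitions remain informative. Since $\omega(R)\le R^2/2$, we have $R_n\ge2/\sqrt h$.

## 3 THE LOWER BOUNDS

### 3.1 Hiding a Part of the Return

All our lower bounds use one MDP. It contains a corridor whose exit leads to an unknown state. A function $\kappa(\theta)$ controls how reluctant the policy is to cross the corridor, and the data almost never reach the exit.

Let $\mathcal J$ be a finite set. Call $C^2$ functions $\kappa,f,(g_j)_{j\in\mathcal J}$ on $\mathbb R^k$ **admissible** if:

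- their gradients have norm at most $1/4$, and their Hessians have norm at most $H/4$;
- $|f|,|g_j|\le1/2$ and $\kappa g_j\equiv0$ for all $j$;
- $\kappa(0)=R_n$ and $f(0)=0$.

**Lemma 3.1.** Let $h\ge2$ be an integer. There are MDPs and data distributions $(\mathcal M_j,\mu_j)_{j\in\mathcal J}$ that share their states, two actions, $\nu_0$ and three-dimensional features, and have the following properties.

(a) The dataset has law $(1-q)\mathsf P+q\mathsf P_j$, where $q\le1/8$ and neither $q$ nor $\mathsf P$ depends on $j$.

(b) Admissible functions define a policy class satisfying the derivative bounds of Assumption A. The policy $\pi_\theta$ depends only on their values at $\theta$. In $\mathcal M_j$, the distribution $\mu_j$ is the occupancy of $\pi_0$, and

$$J(\theta)=\frac h2+\frac{f(\theta)+\beta g_j(\theta)}4,$$

where $\beta\in[1/8,1]$ depends only on $h$.

(c) If $\theta^*$ maximizes $J$ and $\kappa(\theta^*)=R_n$, then Assumptions B, C and R hold with $C=4$ and $v=c/h$.

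The proofs for this section are in Appendix B.

### 3.2 Stationary Points

We choose $f$ and $g_\pm$ so that the two possible returns have no common near-stationary point outside a small bump. The data do not reveal the sign, so the algorithm has to find the bump.

**Theorem 3.2.** Let $\gamma=1/2$, $H=D=1$, $C=4$ and $v=c$. Suppose $\epsilon\log(8n)\le c$. For every algorithm using $n$ transitions and

$$T\le\Big(\frac{c}{\epsilon\log(8n)}\Big)^{k/2}$$

queries, there is an instance on which $\|\nabla J(\hat\theta)\|\ge4\epsilon$ with probability greater than $3/8$. In particular, $\mathbb E\|\nabla J(\hat\theta)\|>\epsilon$.

Thus an algorithm with at most $2^k$ queries has worst-case gradient norm $\Omega(1/\log n)$. Hardness also holds without a black box.

**Corollary 3.3.** Suppose the policy class is given by an explicit formula, and transitions can be drawn at unit cost. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time polynomial in the description length and $1/\epsilon$ finds an $\epsilon$-stationary point with probability $2/3$ on every instance with the constants of Theorem 3.2.

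### 3.3 Concave Returns

One might blame Theorem 3.2 on the landscape of $J$. The next result shows that a benign landscape is not enough. A bounded concave function on $\mathbb R^k$ is constant, so we call an instance **concave** if $J$ is concave on $B(0,3D)$.

**Theorem 3.4.** Let $h,k\ge2$ be integers, $C=4$, $v=c/h$, and

$$\rho=c_1\max\{R_n,\sqrt{R_n/H}\}.$$

Suppose $D\ge96\rho$. For every algorithm using $n$ transitions and $T\le\frac18(D/6\rho)^{k-1}$ queries, there is a concave instance on which

$$J(\theta^*)-J(\hat\theta)\ge c\min\{1,R_n\}\ge c/\sqrt h$$

with probability at least $5/8$.

For $H=D=1$, the condition $D\ge96\rho$ holds whenever $8n\le e^{ch}$. This gives the exponential dependence on the horizon announced in the introduction. Both the initial policy and the optimal policy are well covered in these instances. The policies between them are not.

## 4 A MATCHING STRATEGY: CERTIFIED MULTISTART ASCENT

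### 4.1 Polynomial Test Functions

Fix a radius $R>0$ and an even integer $p\ge2$. Write $\phi=\phi_Q$, and use the test features

$$\psi=(1,\phi_w)\otimes\phi^{\otimes(p-1)}.$$

For a candidate $(\xi,\Xi)$ for $(\xi_\theta,\Xi_\theta)$, define

$$V(s)=\sum_a\pi_\theta(a|s)\,\phi(s,a)^\top\xi,$$

$$V'(s)=\sum_a\big[\pi_\theta(a|s)\,\Xi^\top\phi(s,a)+\nabla\pi_\theta(a|s)\,\phi(s,a)^\top\xi\big].$$

The residual of the Bellman equation and of its derivative is

$$\delta=\big(\phi(s,a)^\top\xi-r-\gamma V(s'),\ \ \Xi^\top\phi(s,a)-\gamma V'(s')\big)\in\mathbb R^{1+k}.$$

Let $\hat{\mathbb E}$ be the empirical mean, and set $\eta=c_2B_0\sqrt{k\log(2nH(1+D+R))/n}$. The set of plausible gradients is

$$\mathcal G(\theta)=\big\{\mathbb E_{\nu_0}V':\ \|\xi\|,\|\Xi\|\le B_0,\ \|\hat{\mathbb E}[\psi\delta^\top]\|_F\le\eta\big\}.$$

One query at $\theta$ determines this set.

**Lemma 4.1.** With probability at least $1-1/n$, the following statements hold. For every $\theta\in B(0,D+R)$, we have $\nabla J(\theta)\in\mathcal G(\theta)$. For every $\theta\in B(\theta^*,R)$ and $g\in\mathcal G(\theta)$:

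(a) if $p\ge2+4h\omega(R)$, then $\|g-\nabla J(\theta)\|\le20h^2B_0(8h\eta/v)^{1/p}$;

(b) if $p\ge2+4h\omega(R)+2h\log(Ch)$, then $\|g-\nabla J(\theta)\|\le20h^2\eta\,v^{-(p+1)/2}$.

The first statement lets us certify stationarity wherever we search. The two bounds make the certificate attainable near $\theta^*$.

> **Algorithm 1: Certified Multistart Ascent**
>
> **Input:** $\epsilon,R,p$ and a net radius $\rho$. Set $K=\lceil4Lh/\epsilon^2\rceil+1$.
>
> Starting from each point $\theta$ of a smallest $\rho$-net of $B(0,D)$, repeat at most $K$ times:
>
> 1. Query $\theta$. Abandon this run if $\theta\notin B(0,D+R)$ or $\mathcal G(\theta)$ is empty.
> 2. If $\mathcal G(\theta)\subseteq B(0,\epsilon)$, stop and **output** $\theta$.
> 3. Otherwise choose $g\in\mathcal G(\theta)$ with $\|g\|>\epsilon$, and set $\theta\leftarrow\theta+g/L$.

### 4.2 Analysis of the Algorithm

Let $U=\max\{h,H,D,C,1/v,k,1/\epsilon\}$.

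**Theorem 4.2.** Let $\epsilon\le1$. For a sufficiently large absolute constant $c_3$, suppose that

$$n\ge\min\Big\{U^{c_3(1+h\omega(R))},\ \ U^{c_3}(2/v)^{c_3h(\omega(R)+\log(Ch))}\Big\}.$$

Then, for a suitable $p$, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $1-1/n$, using at most $K\max\{1,3D/\rho\}^k$ queries. The net radius is chosen as follows.

(a) In general, $\rho=\min\{R/2,\sqrt{\epsilon R/(4L)}\}$.

(b) For concave instances and $R\le2D$, $\rho=R/2$. In this case the output is also $4D\epsilon$-optimal.

The proofs are in Appendix C. We now compare this theorem with Section 3.

**General returns.** Fix $\gamma,H,D,C,v$, and let $n$ exceed a sufficiently large polynomial in $k/\epsilon$. The second sample condition permits $R=\Theta(\log n)$, which gives

$$T\le O(\epsilon^{-2})\cdot\max\Big\{1,\ O\Big(\frac1{\epsilon\log n}\Big)\Big\}^{k/2}.$$

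This matches Theorem 3.2, including the logarithm, up to the constant in the base and the factor $O(\epsilon^{-2})$. In particular, $O(\log^2n)$ queries achieve gradient norm $O(1/\log n)$.

**Concave returns.** Keep the other constants fixed, let $D$ grow, and let $n$ exceed a polynomial in $kD/\epsilon$. The upper bound is $O(\epsilon^{-2})\max\{1,O(D/\log n)\}^k$. For $D\gg\log n$, the lower bound is $\Omega(D/\log n)^{k-1}$.

**The critical radius.** Consider concave instances with $H=\sqrt h$, $C=4$ and $v=c/h$, and a target suboptimality below $c/\sqrt h$.

- Taking $R=2D$ shows that $T=U^{O(1)}$ and $n=U^{O(1+h\omega(D))}$ suffice.
- Here $\rho=c_1R_n$ in Theorem 3.4. So every algorithm that succeeds with probability $1/2$ has $8n>e^{h\omega(cD)}$ or $8T>16^{k-1}$.

For $k=h$, the problem therefore has polynomial sample and query complexity when $D=O(1/\sqrt h)$. It has superpolynomial complexity when $\sqrt{(\log h)/h}\ll D\le1$.

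## 5 CONCLUSION

The polynomial rates of Huang and Jiang do not survive when their assumptions hold only at the optimal policy. Stationarity then costs as much as global optimization, and concavity gives polynomial complexity only near the optimum.

Three questions remain. **(i)** Our hard policy classes are adversarial, and we do not know what happens for log-linear policies. **(ii)** The lower bound on the critical radius uses a curvature bound $H$ that grows with the horizon. For constant $H$, our bounds place this radius between $h^{-1/2}$ and $h^{-1/4}$, up to logarithms. **(iii)** We have not optimized the polynomial sample requirement of Algorithm 1, or its arithmetic cost.

## References

- Amortila, Jiang and Xie (2020). A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv preprint.
- Hallak, Tamar, Munos and Mannor (2016). Generalized emphatic temporal difference learning: bias-variance analysis. AAAI.
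- Huang and Jiang (2022). On the convergence rate of off-policy policy optimization methods with density-ratio correction. AISTATS.
- Jiang and Huang (2020). Minimax value interval for off-policy evaluation and policy optimization. NeurIPS.
- Kallus and Uehara (2020). Statistically efficient off-policy policy gradients. arXiv:2002.04014.
- Li, Zhang and Jiang (2026). Beyond state-wise mirror descent: offline policy optimization with parametric policies. arXiv:2602.23811.
- Liu, Li, Tang and Zhou (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. NeurIPS.
- Nemirovski and Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- van der Laan and Kallus (2026). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
- Wang, Foster and Kakade (2021). What are the statistical limits of offline RL with linear function approximation? ICLR.
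- Xie, Cheng, Jiang, Mineiro and Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. NeurIPS.
- Xu, Yang, Wang and Liang (2021). Doubly robust off-policy actor-critic: convergence and optimality. arXiv:2102.11866.
- Zanette and Wainwright (2022). Bellman residual orthogonalization for offline reinforcement learning. NeurIPS.
- Zhu, Rashidinejad and Jiao (2023). Importance weighted actor-critic for optimal conservative offline reinforcement learning. arXiv:2301.12714.

---

# APPENDIX

**Table 1.** Comparison of guarantees, with the remaining constants fixed. Our upper bounds omit a factor $O(\epsilon^{-2})$ and are shown in the regime where the base exceeds one.

| Source | Policies covered | Return | Upper bound | Lower bound |
|---|---|---|---|---|
| Huang and Jiang | all | general | $O(\epsilon^{-3})$, up to bias | |
| Theorems 3.2, 4.2 | optimal | general | $O(1/(\epsilon\log n))^{k/2}$ | $\Omega(1/(\epsilon\log n))^{k/2}$ |
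| Theorems 3.4, 4.2 | optimal | concave | $O(D/\log n)^k$ | $\Omega(D/\log n)^{k-1}$ |

## A Proof of Property 2.1

(a) Let $\partial$ denote differentiation along a unit vector. Assumption A gives $\sum_a|\partial\pi|\le1$ and $\sum_a|\partial^2\pi|\le1+H$.

Differentiate $V^\theta=\sum_a\pi_\theta Q^\theta$ and $Q^\theta=r+\gamma PV^\theta$, using $|Q^\theta|\le h$. In the supremum norm,

$$\|\partial V^\theta\|\le h+\gamma\|\partial V^\theta\|,$$

so $\|\partial V^\theta\|,\|\partial Q^\theta\|\le h^2$. Differentiating again,

$$\|\partial^2V^\theta\|\le(1+H)h+2h^2+\gamma\|\partial^2V^\theta\|,$$

so $\|\partial^2V^\theta\|\le L$.

The vector $\xi_\theta=K_Q^{-1}\mathbb E_\mu[\phi_QQ^\theta]$ is differentiable in $\theta$. The bounds on $\xi_\theta$ and $\Xi_\theta$ follow from $\sqrt v\|u\|\le\|\phi_Q^\top u\|_\infty$.

(b) The function $w=\phi_w^\top\zeta$ satisfies $0\le w\le\|\zeta\|$ on the support of $\mu$, and $\mathbb E_\mu w=1$. Hence $v\|\zeta\|^2\le\mathbb E_\mu w^2\le\|\zeta\|$. ∎

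## B Missing Proofs for the Lower Bounds

Fix a $C^2$ cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. We take it to be a piecewise polynomial function of $\|x\|^2$. Its first two derivatives are then bounded by absolute constants in every dimension.

### B.1 Proof of Lemma 3.1

**The MDPs.** The actions are $a=\pm1$. The states are $y$, the states $(x_i)_{i\in\mathcal J}$, an absorbing state $\bot$, and corridor states $(t,m)$ with $0\le t<h$ and $|m|\le t$. The initial distribution is uniform on $\{y,(0,0)\}$. The transitions of $\mathcal M_j$ are deterministic:

- For $t<h-1$, action $a$ moves $(t,m)$ to $(t+1,m+a)$.
- From $(h-1,m)$, action $a$ leads to $x_j$ if $m+a\ge0$, and to $\bot$ otherwise.
- The state $y$ and all states $x_i$ lead to $\bot$.

Let $S_t$ be a sum of $t$ independent uniform signs. Define $q_2(s,a)=a$ at $y$ and at every $x_i$, and $q_2=0$ elsewhere. Define

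$$q_3((t,m),a)=\gamma^{h-t}\Pr(m+a+S_{h-t-1}\ge0),$$

and $q_3=0$ outside the corridor. The reward is $(1+q_2)/2$. The features are

$$\phi_Q=\tfrac1{\sqrt2}(1,\ q_2,\ q_3),\qquad \phi_w=\tfrac1{\sqrt2}(\mathbf 1_{s=\bot},\ a\mathbf 1_{s=y},\ \mathbf 1_{s\ne\bot}).$$

Set $\beta=\gamma^h\Pr(S_h\ge0)$. Since $\gamma^h\ge1/4$, we have $\beta\ge1/8$. Since $\Pr(S_{h-1}\ge1)\ge1/4$, we also have $q_3((0,0),a)\ge1/16$ for both actions.

**The policies.** The policy $\pi_\theta$ is uniform at $\bot$. Elsewhere,

$$\pi_\theta(a|(t,m))=\frac{e^{-a\kappa(\theta)}}{2\cosh\kappa(\theta)},\quad \pi_\theta(a|y)=\frac{1+af(\theta)}2,\quad\pi_\theta(a|x_i)=\frac{1+ag_i(\theta)}2.$$

Admissibility fixes $\pi_0$: it has $\kappa=R_n$ in the corridor and is uniform elsewhere. Let $\mu=\mu_j$ be its occupancy in $\mathcal M_j$. Then $\mu(y)=\mu((0,0))=1/(2h)$ and $\mu(\bot)\ge\gamma/2\ge1/4$.

**Proof of (a).** Under $\pi_0$, each corridor action sequence with nonnegative sum has probability at most $(2\cosh R_n)^{-h}$. There are at most $2^h$ such sequences. A trajectory therefore visits $x_j$ with probability at most $(\cosh R_n)^{-h}=1/(8n)$.

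A sampled transition is one step of such a trajectory, taken at an independent geometric time. So the probability $q$ that some transition in the dataset involves $x_j$ is at most $1/8$. Neither $q$ nor the conditional law of the dataset on the complementary event depends on $j$.

**Proof of (b).** Let $F$ be the function among $\kappa,f,g_i$ that is used at a given state. Direct differentiation gives

$$\|\nabla\log\pi\|\le2\|\nabla F\|\le1,\qquad\|\nabla^2\log\pi\|\le2\|\nabla^2F\|+4\|\nabla F\|^2\le H.$$

At every $\theta$, either the corridor policy is uniform or $g_j(\theta)=0$. In both cases

$$Q^\theta=\tfrac12\big(h+q_2+g_j(\theta)\,q_3\big).$$

Averaging over $\nu_0$ and $\pi_\theta$ gives the formula for $J$.

**Proof of (c).** The last display shows that every $Q^\theta$ is realizable. Since $\kappa(\theta^*)=R_n\neq0$, all $g_i(\theta^*)$ vanish. So $\pi_{\theta^*}$ differs from $\pi_0$ only at $y$, where both actions lead to $\bot$. Therefore

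$$d^*=\big(1+f(\theta^*)\,a\mathbf 1_{s=y}\big)\mu.$$

This ratio is realizable and at most $3/2$.

Let $p_t$ be the law of $(s_t,a_t)$ under $\pi_0$. No transition enters $y$, so $P^*=P^0$, and

$$d^*_\mu=(1-\gamma)^2\sum_t(t+1)\gamma^tp_t.$$

Away from $\bot$ only times $t\le h$ contribute, so $d^*_\mu\le(1+1/h)\mu$ there. At $\bot$ we have $d^*_\mu(\bot,a)\le1/2\le4\mu(\bot,a)$. This proves Assumption C.

The matrix $K_w$ is diagonal, with diagonal entries at least $1/(4h)$. For $K_Q$, keeping only the states $\bot$, $y$ and $(0,0)$ gives

$$4h\,u^\top K_Qu\ge u_1^2+u_2^2+\mathbb E_{a\sim\pi_0}\big(u_1+u_3q_3((0,0),a)\big)^2\ge c\|u\|^2.$$

It remains to bound $M_{\theta^*}$. The operator $I-\gamma P^*$ sends $1$ to $1/h$ and fixes $q_2$. It sends $q_3$ to a function supported on the corridor. By the flow equation for $\mu$, that function has mean $\bar q/h$, where $\bar q=\mathbb E_{\nu_0,\pi_0}q_3\ge1/32$. Hence

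$$2hM_{\theta^*}=\begin{pmatrix}\mu(\bot)&0&0\\0&1/2&0\\1-\mu(\bot)&0&\bar q\end{pmatrix}.$$

The entries are at most $1$ and the determinant is at least $1/256$. So $\sigma_{\min}(M_{\theta^*})\ge c/h$. ∎

### B.2 Proof of Theorem 3.2

**The family.** Here $h=2$ and $1\le R_n\le\log(8n)$. Put

$$S=c_1R_n,\qquad\lambda=256\epsilon,\qquad A=5\lambda S,$$

where $c_1\ge4$. Let $b:\mathbb R^k\to[0,A]$ be a $C^2$ function that is supported in $B(0,1)$, vanishes at $0$, and attains the value $A$. With $\mathcal J=\{\pm\}$, define

$$\kappa=R_n\,\chi(2\theta_1/S),\qquad f=\beta\big(\lambda S\sin(\theta_1/S)+b\big),$$

$$g_\pm=\pm\lambda S\big(1-\chi(\theta_1/S)\big)\cos(\theta_1/S).$$

If $\kappa\ne0$, then $|\theta_1|<S/2$, so $g_\pm=0$. The first two derivatives of $\kappa$ are $O(1/c_1)$. Those of the trigonometric terms are $O(\lambda)$, and $|f|,|g_\pm|\le6\lambda S$. Fix $c_1$ large and then $c$ small. The functions are then admissible, provided the first two derivatives of $b$ have norm at most $1/8$.

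The quantity $4(J-1)/\beta$ is at most $2\lambda S$ where $b=0$, and at least $3\lambda S$ where $b=A$. So $J$ attains its maximum in $B(0,1)$, where $\kappa=R_n$. By Lemma 3.1, both signs give valid instances. Denote their returns by $J_\pm$.

Suppose $b(\theta)=0$. Then $\nabla b(\theta)=0$, because $b\ge0$, and

$$\max_\pm|\partial_1J_\pm(\theta)|=\frac\beta4\Big(\lambda|\cos(\theta_1/S)|+|\partial_1g_+(\theta)|\Big)\ge\frac{\beta\lambda}8\ge4\epsilon.\tag{1}$$

For $|\theta_1|\le S$, this uses $\cos1>1/2$. For $|\theta_1|>S$, it uses $|\cos|+|\sin|\ge1$.

**Hiding the bump.** Let $\rho=c_1\sqrt A$ and $b_z(\theta)=A\chi((\theta-z)/\rho)$. This function has the required derivative bounds, and $\rho^2=O(\epsilon\log8n)$.

Take a maximal $3\rho$-separated set of centers $z$ in $B(0,1/2)$. For small $c$, the balls $B(z,\rho)$ lie in $B(0,1)$, and they are disjoint. Discard the one containing $0$, if there is one. By a volume comparison, the number of remaining centers satisfies $N\ge(6\rho)^{-k}-1$. For small $c$ this is at least $8(T+1)$.

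Draw $z$ and the sign uniformly and independently. Consider a reference run of the algorithm, with data from $\mathsf P$ and queries answered using $b=0$. This run is independent of $z$ and of the sign.

With probability at least $7/8$, its $T$ queries and its output all avoid $B(z,\rho)$. In that case the run with $b_z$ is identical. By (1), its output then has gradient norm at least $4\epsilon$ with conditional probability at least $1/2$.

By Lemma 3.1(a), the overall failure probability is at least $\frac78\cdot\frac78\cdot\frac12>\frac38$. Some fixed center and sign attain this bound. ∎

### B.3 Proof of Corollary 3.3

Take a satisfiable 3-CNF formula with $k$ variables and $m$ clauses. We may assume that the all-false assignment does not satisfy it.

Give variable $i$ the value $t_i=1-\chi(2k\theta_i)$, and give its negation the value $1-t_i$. Define

$$W(\theta)=\sum_{\text{clauses}}\ \prod_{\text{literals}}(1-\text{value of the literal}),\qquad b(\theta)=A\,\chi(\theta)\,\chi(8W(\theta)).$$

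Then $b(0)=0$. A satisfying assignment gives a point of $\{0,1/(2k)\}^k$ where $b=A$. If $b(\theta)>0$, then $W(\theta)<1/8$, so rounding the $t_i$ satisfies every clause.

The first two derivatives of $b$ are bounded by $A\cdot\mathrm{poly}(k,m)$. Let $n=\mathrm{poly}(k,m,1/\epsilon)$ bound the running time of the supposed algorithm. Since $A=O(\epsilon\log8n)$, some $\epsilon=1/\mathrm{poly}(k,m)$ makes the construction of Appendix B.2 valid for this $b$. Its description has polynomial length and does not involve the sign.

Run the algorithm on data from $\mathsf P$, which can be simulated in polynomial time to negligible error. Suppose $b(\hat\theta)=0$ with probability at least $7/8$. Then (1) and Lemma 3.1(a) give failure probability at least $49/128>1/3$ for one of the signs, a contradiction. So rounding yields a satisfying assignment with constant probability. Assignments can be checked, so $\mathrm{NP}=\mathrm{RP}$. ∎

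### B.4 Proof of Theorem 3.4

**The candidates.** Let $\mathcal J$ be a maximal $3\rho$-separated subset of the disc

$$\{z:\ z_1=D/2,\ \|(z_2,\dots,z_k)\|\le D/2\}.$$

Its size satisfies $N\ge(D/6\rho)^{k-1}$. Since $3\rho/2\le D/64$, a volume comparison shows that any ball of radius $D/64$ contains at most $(D/48\rho)^{k-1}\le N/8$ candidates.

**The concave functions.** Let $\sigma$ be the convolution of $\max\{t,0\}$ with a smooth symmetric density supported on $[-1,1]$. It is convex and nonnegative, with $0\le\sigma'\le1$. It equals $0$ for $t\le-1$ and $t$ for $t\ge1$. For $z\in\mathcal J$, put $\bar z=z/D$ and

$$\Psi_z(u)=\|u-\bar z\|^2+\sigma\big(6-24u_1-\|u-\bar z\|^2\big).$$

The map $(x,y)\mapsto y+\sigma(x-y)$ is convex and nondecreasing in both arguments, so $\Psi_z$ is convex. Moreover:

- $\Psi_z(u)\ge\|u-\bar z\|^2$, and $\Psi_z(\bar z)=0$;
- $\Psi_z(u)=6-24u_1$ for $\|u\|\le1/8$;
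- $\Psi_z(u)\le100$ for $\|u\|\le3$.

Let $\tau(t)=t-\sigma(t-101)$. This function is nondecreasing, equals $t$ for $t\le100$, and equals $101$ for $t\ge102$. With $\alpha=\min\{1,R_n\}/256$, define

$$F_z(\theta)=\alpha\big(6-\tau(\Psi_z(\theta/D))\big).$$

Then $F_z$ is concave on $B(0,3D)$, has unique maximizer $z$, and satisfies $|F_z|\le1/2$. On $B(0,D/8)$ it equals $24\alpha\theta_1/D$, regardless of $z$. It is constant for $\|\theta-z\|\ge11D$. Its gradient is therefore $O(\alpha/D)$ and its Hessian is $O(\alpha/D^2)$ everywhere.

**The instances.** Instance $z$ uses the MDP $\mathcal M_z$ and the mask

$$m_z(\theta)=\chi(\theta/\rho)+\chi((\theta-z)/\rho),$$

whose two terms have disjoint supports. Set

$$\kappa=R_n\big[\chi(2\theta/\rho)+\chi(2(\theta-z)/\rho)\big],\qquad f=\beta m_zF_z,\qquad g_j=(1-m_z)F_j\quad(j\in\mathcal J).$$

Where $\kappa\ne0$ we have $m_z=1$, so every $g_j$ vanishes. All gradients are $O(R_n/\rho)=O(1/c_1)$, and all Hessians are $O(R_n/\rho^2)=O(H/c_1^2)$. Also $\kappa(0)=R_n$ and $f(0)=0$. Hence the functions are admissible for large $c_1$.

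By Lemma 3.1(b), $J=h/2+\beta F_z/4$. The maximizer $z$ lies in $B(0,D)$ and has $\kappa(z)=R_n$. By Lemma 3.1(c), this is a concave instance.

**Indistinguishability.** Consider the reference functions

$$\kappa=R_n\chi(2\theta/\rho),\qquad f=24\alpha\beta\,\chi(\theta/\rho)\,\theta_1/D,\qquad g_j=(1-\chi(\theta/\rho))F_j.$$

They do not depend on $z$, and they agree with those of instance $z$ outside $B(z,\rho)$.

Draw $z$ uniformly, and run the algorithm on the reference functions with data from $\mathsf P$. The balls $B(z,\rho)$ are disjoint, so some query hits $B(z,\rho)$ with probability at most $T/N\le1/8$. The output lies within $D/64$ of $z$ with probability at most $1/8$.

If neither event occurs, the run on instance $z$ is identical, and its suboptimality is at least $\beta\alpha/(4\cdot64^2)$. By Lemma 3.1(a), this happens with probability at least $\frac78\cdot\frac34\ge\frac58$. Some fixed $z$ attains this bound. ∎

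## C Missing Proofs for Algorithm 1

**Lemma C.1 (Contraction).** Let $m$ be a distribution with $\gamma\,mP^*\le\Lambda m$, where $\Lambda\ge1$. Suppose $\|\theta-\theta^*\|\le R$ and $p\ge2+4h\omega(R)+2h\log\Lambda$. Then every function $F$ satisfies

$$\big\|\gamma P^\theta|F|\big\|_{L^p(m)}\le\sqrt\gamma\,\|F\|_{L^p(m)}.$$

*Proof.* Fix a state. The ratio $X=\pi_\theta/\pi_{\theta^*}$ lies in $[e^{-R},e^R]$ and has mean one under $\pi_{\theta^*}$. Taking the mean of $(X-e^{-R})(e^R-X)\ge0$ gives

$$\mathbb EX^2\le2\cosh R-1\le\cosh^2R.$$

By Jensen's inequality and Cauchy–Schwarz,

$$(\mathbb E_{\pi_\theta}|F|)^p\le\big(\mathbb E_{\pi_\theta}|F|^{p/2}\big)^2\le\cosh^2R\ \mathbb E_{\pi_{\theta^*}}|F|^p.\tag{2}$$

Apply Jensen's inequality over the next state and integrate against $m$. This yields

$$\big\|\gamma P^\theta|F|\big\|_{L^p(m)}^p\le\gamma^{p-1}\Lambda\cosh^2R\ \|F\|_{L^p(m)}^p.$$

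Since $\gamma\le e^{-1/h}$, the condition on $p$ gives $\gamma^{p/2-1}\Lambda\cosh^2R\le1$, which proves the claim. ∎

The lemma applies to $m=d^*$ with $\Lambda=1$, by the flow equation. It applies to $m=\mu$ with $\Lambda=Ch$, because $(1-\gamma)\gamma\,\mu P^*\le d^*_\mu\le C\mu$.

### C.1 Proof of Lemma 4.1

**Concentration.** For one transition, define

$$Z_\theta=\psi\otimes\Big(r,\ \ \phi(s,a)-\gamma\sum_{a'}\pi_\theta(a'|s')\phi(s',a'),\ \ \sum_{a'}\phi(s',a')\otimes\nabla\pi_\theta(a'|s')\Big).$$

In Frobenius norm, $Z_\theta$ is bounded by $4$ and is $4H$-Lipschitz in $\theta$. For fixed $\theta$, the deviation $\|(\hat{\mathbb E}-\mathbb E)Z_\theta\|_F$ has mean at most $4/\sqrt n$. By McDiarmid's inequality, it exceeds its mean by $t$ with probability at most $e^{-nt^2/32}$.

Take a union bound over a $1/(H\sqrt n)$-net of $B(0,D+R)$. For large $c_2$, with probability at least $1-1/n$, the deviation is at most $\eta/(4B_0)$ throughout this ball.

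The matrix $\psi\delta^\top$ is a linear image of $Z_\theta$ under a map of norm at most $1+2\|\xi\|+\|\Xi\|\le4B_0$. So $\|(\hat{\mathbb E}-\mathbb E)\psi\delta^\top\|_F\le\eta$ for all candidates with $\|\xi\|,\|\Xi\|\le B_0$.

The true pair $(\xi_\theta,\Xi_\theta)$ has $\mathbb E[\delta|s,a]=0$. It is therefore feasible, and $\nabla J(\theta)\in\mathcal G(\theta)$. Every feasible pair satisfies

$$\|\mathbb E[\psi\delta^\top]\|_F\le2\eta.\tag{3}$$

**Testing the errors.** Fix $\theta\in B(\theta^*,R)$, a feasible pair with gradient estimate $g$, and a unit vector $e$. Let $\partial$ denote differentiation along $e$. Put

$$u_0=\xi-\xi_\theta,\qquad u_1=(\Xi-\Xi_\theta)e,\qquad E_i=\phi^\top u_i.$$

The first component of $\delta$ has conditional mean $E_0-\gamma P^\theta E_0$. Its second component, taken along $e$, has conditional mean $E_1-\gamma P^\theta E_1-\gamma(\partial P^\theta)E_0$. Since $|\partial\pi_\theta|\le\pi_\theta$, we have $|(\partial P^\theta)E_0|\le P^\theta|E_0|$ and

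$$|e^\top(g-\nabla J(\theta))|\le\mathbb E_{\nu_0,\pi_\theta}\big(|E_0|+|E_1|\big).\tag{4}$$

In case (a), let $m=d^*$, $\zeta=(0,\zeta^*)$ and $W=1/v$. In case (b), let $m=\mu$, $\zeta=(1,0)$ and $W=1$. By Property 2.1(b), $\|\zeta\|\le W$ in both cases. Also

$$\langle\zeta\otimes u_i^{\otimes(p-1)},\psi\rangle\,\mu=E_i^{p-1}m.$$

Write $\|\cdot\|_p$ for the norm of $L^p(m)$. Because $p$ is even, Hölder's inequality and Lemma C.1 give

$$\mathbb E_m\big[E_i^{p-1}(E_i-\gamma P^\theta E_i)\big]\ge(1-\sqrt\gamma)\|E_i\|_p^p\ge\frac{\|E_i\|_p^p}{2h}.$$

Testing (3) against $\zeta\otimes u_i^{\otimes(p-1)}$ now yields

$$\|E_0\|_p^p\le4h\eta W\|u_0\|^{p-1},\tag{5}$$

$$\|E_1\|_p^p\le4h\eta W\|u_1\|^{p-1}+2h\|E_1\|_p^{p-1}\|E_0\|_p.$$

The second inequality implies

$$\|E_1\|_p\le4h\|E_0\|_p\quad\text{or}\quad\|E_1\|_p^p\le8h\eta W\|u_1\|^{p-1}.\tag{6}$$

**Case (a).** Let $x=2B_0(8h\eta/v)^{1/p}$. Since $\|u_i\|\le2B_0$ and $2B_0\ge1$, inequalities (5) and (6) give $\|E_0\|_p\le x$ and $\|E_1\|_p\le4hx$.

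By (2) and $\nu_0\pi_{\theta^*}\le h\,d^*$, every function $F$ satisfies

$$\mathbb E_{\nu_0,\pi_\theta}|F|\le(h\cosh^2R)^{1/p}\|F\|_p\le2h\|F\|_p.$$

So the right side of (4) is at most $10h^2x$, as claimed.

**Case (b).** Here $\sqrt v\|u_i\|\le\|E_i\|_p\le\|u_i\|$. Inequality (5) gives $\|u_0\|\le4h\eta v^{-p/2}$. Then (6) gives $\|u_1\|\le16h^2\eta v^{-(p+1)/2}$. The right side of (4) is at most $\|u_0\|+\|u_1\|$, which proves the claim. ∎

### C.2 Proof of Theorem 4.2

Let $\Delta=\min\{\epsilon/4,\ \epsilon^2/(2LD)\}$, so that $\Delta\ge U^{-O(1)}$.

Under the first sample condition, take the smallest even $p$ allowed by Lemma 4.1(a). The error bound there is at most $\Delta$ once $\eta\le U^{-O(p)}$. Under the second, take the smallest even $p$ allowed by Lemma 4.1(b). The error bound there is at most $\Delta$ once $\eta\le U^{-O(1)}v^{p/2}$. Since $R\le1+\omega(R)$, each sample condition implies the corresponding bound on $\eta$ when $c_3$ is large.

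Work on the event of Lemma 4.1. Any point returned by the algorithm is then $\epsilon$-stationary. The net has at most $\max\{1,3D/\rho\}^k$ points, which gives the query bound. It remains to show that some run returns a point.

Consider a run started within distance $\rho$ of $\theta^*$. Since $\nabla J(\theta^*)=0$, its initial suboptimality is at most $L\rho^2/2$. A step taken from a point of $B(\theta^*,R)$ increases $J$ by at least

$$\frac{\|g\|^2/2-\Delta\|g\|}{L}\ \ge\ \frac\epsilon4\cdot\frac{\|g\|}L\ \ge\ \frac{\epsilon^2}{4L}.\tag{7}$$

We show by induction that the run stays in $B(\theta^*,R)$. Suppose all steps so far were taken from points of that ball.

**General returns.** By (7), the total length of these steps is at most $(4/\epsilon)L\rho^2/2\le R/2$. Since $\rho\le R/2$, the current point is still in the ball.

**Concave returns.** We have $B(\theta^*,R)\subseteq B(0,3D)$. For $\theta$ in the smaller ball, $\nabla J(\theta)=\bar H(\theta-\theta^*)$, where the averaged Hessian satisfies $-LI\preceq\bar H\preceq0$. An exact gradient step therefore does not increase the distance to $\theta^*$. An actual step increases it by at most $\Delta/L$.

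By (7), at most $L^2R^2/(2\epsilon^2)$ steps have been taken. The total increase in distance is thus at most

$$\frac{LR^2\Delta}{2\epsilon^2}\le\frac{R^2}{4D}\le\frac R2.$$

Again the current point is in the ball.

In both cases the run is never abandoned. Since $0\le J\le h$, inequality (7) forces it to return within $K$ iterations. In the concave case the output lies in $B(0,3D)$, so

$$J(\theta^*)-J(\hat\theta)\le\langle\nabla J(\hat\theta),\theta^*-\hat\theta\rangle\le4D\epsilon.\qquad\blacksquare$$
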